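\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathds{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\GAP}{\mathrm{GAP}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\clr}{\mathsf{clear}}
\newcommand{\spl}{\mathsf{split}}

\title{Tight Limits on the Positive State-Feedback Stabilization of Timer-Dependent Impulsive Systems under Range Dwell-Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

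\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
\noindent Briat has given a linear program for the design of state-feedback gains that make a timer-dependent impulsive system positive and stable under range dwell-time, with a prescribed hybrid $L_\infty\times\ell_\infty$-gain. The condition is only sufficient. We determine how far it can be improved within the class of linear gains that make the closed loop internally positive, the loss being measured by the contraction rate per jump. For a system with $n$ states, the program loses at most a factor $n$, even against gains that know all the past dwell-times. If the designed gains may remember $h$ dwell-times, the factor drops to $n^{1/(h+1)}$. Our main results are two matching lower bounds, both for single-input systems with piecewise affine timer dependence. First, gains with memory $h$ lose a factor $n^{1/(h+1)}/16$ in the worst case, however they are designed. Second, the loss persists for efficient algorithms that only have to compete with memoryless gains. For fixed $h$, no polynomial-time method guarantees a factor $n^{(1-\eps)/(h+1)}$ unless $\mathrm{P}=\mathrm{NP}$. Under the exponential time hypothesis, none guarantees $c\,n^{1/(h+1)}$, where $c>0$ is an absolute constant. On a class containing the hard systems, the factor $2n^{1/(h+1)}$ is attained in polynomial time.
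\end{abstract}

\section{Introduction}

State-feedback design for linear positive systems can often be carried out by linear programming \cite{AitRami}. This approach was extended to impulsive systems with dwell-time constraints in \cite{Briat17}. In \cite{Briat20} it was developed for the hybrid $L_\infty\times\ell_\infty$-gain of systems whose matrices depend on a timer, that is, on the time elapsed since the last jump. Under range dwell-time, the design conditions \cite[Theorems 4.3 and 4.4]{Briat20} rest on a single timer-dependent max-separable Lyapunov function, and they are only sufficient.

Experience with stability analysis suggests that richer Lyapunov functions should do much better. For a finite set of nonnegative $n\times n$ matrices, one linear program estimates the joint spectral radius within a factor $n$ \cite{PJB}. Path-dependent Lyapunov functions \cite{Lee,AJPR,PEDJ} give hierarchies of more accurate tests. The copositive hierarchy of Debauche, Della Rossa and Jungers \cite{DDJ} has factor $n^{1/(h+1)}$ with paths of length $h$, so every fixed positive power of $n$ is attainable in polynomial time. In design, however, a path-dependent Lyapunov function yields path-dependent gains, and so the controller changes along with the test.

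This paper shows that the change cannot be avoided. Let $\Sigma_\kappa$ be the system obtained from $\Sigma$ by multiplying its jump equation by $\kappa$. We say that a design method \emph{loses at most a factor $\kappa$} if it stabilizes $\Sigma$ whenever a competing controller stabilizes $\Sigma_\kappa$. Throughout, controllers are linear state-feedback gains that make the closed loop internally positive. A controller has \emph{memory $h$} if it depends on the timer and on $h$ earlier dwell-times. Those of \cite{Briat20} have memory $0$. We prove the following.
\begin{enumerate}[(i)]
\item The program of \cite{Briat20}, extended to memory $h$, loses at most any factor $\kappa>n^{1/(h+1)}$ against controllers with unlimited memory. It also retains their hybrid performance level (Theorem~\ref{th:upper}).
\item No method that returns controllers with memory $h$ can guarantee a factor below $n^{1/(h+1)}/16$ against the same competitors (Corollary~\ref{cor:tight}).
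\item Let $h$ be fixed and let the competitor have memory $0$. Guaranteeing a factor $n^{(1-\eps)/(h+1)}$ with memory $h$ is NP-hard. Guaranteeing a factor $c\,n^{1/(h+1)}$ in polynomial time, for a small absolute constant $c$, contradicts the exponential time hypothesis (Theorem~\ref{th:hard}).
\end{enumerate}
In particular, under this hypothesis, no polynomial-time design of the controllers of \cite{Briat20} improves on the worst-case guarantee of the linear program by more than a constant factor. This holds whatever class of Lyapunov functions the method uses.

Statement (i) is a synthesis and performance counterpart of the analysis bounds in \cite{PJB,DDJ}. It uses the summation over suffixes found in \cite{AJPR,PEDJ}. The main contributions are (ii) and (iii). NP-hardness is known for gains with prescribed bounds \cite{BT} and for static output feedback \cite{Lofberg,ACNT}. Here the whole state is measured, and the order of the inapproximability factor is determined. We know of no earlier result of this kind for dwell-time design. Statement (ii) concerns linear gains only; see \cite{ADG} for the role of memory when the feedback may be nonlinear.

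Both lower bounds use the timer to make a system with $O(N)$ states process a long list of routing decisions on $N$ sites. For (ii), the list comes from the example of Azar, Cohen, Fiat, Kaplan and R\"acke \cite{Azar} for oblivious routing in directed graphs. That example needs one node for each pair of sites, so its gap is the square root of its size. With a timer, all the pairs share two states and the gap becomes linear. For (iii), the list is built from a locally decodable code \cite{KT} with pairwise independent queries.\\

\noindent\textbf{Outline.} Section~\ref{sec:upper} proves the guarantee for the linear programs. Section~\ref{sec:memory} realizes routing problems as impulsive systems and proves (ii). Section~\ref{sec:hard} proves (iii), together with a matching algorithm for the systems involved.\\

\noindent\textbf{Notations.} Inequalities between vectors or matrices are entrywise. We write $e_i$ for the unit vectors, $\one$ for the vector of ones and $\one_Q$ for the indicator vector of a set $Q$. The symbol $\|\cdot\|_1$ denotes the vector 1-norm and its induced norm. A matrix is Metzler if its off-diagonal entries are nonnegative. Words are concatenated by juxtaposition, $\emptyset$ is the empty word, and $[\omega]_i$ consists of the last $i$ letters of $\omega$.

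\section{Guaranteed accuracy of the linear programming design}\label{sec:upper}

This section fixes the classes of systems and controllers and bounds the loss of the linear programs from above.

\subsection{Preliminaries}

Let $\Theta=[T_{\min},T_{\max}]$ with $0<T_{\min}\le T_{\max}<\infty$. The jump times satisfy $t_0=0$ and $T_k:=t_{k+1}-t_k\in\Theta$. With $\tau=t-t_k$ on $(t_k,t_{k+1}]$, the system $\Sigma$ is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=A(\tau)x+B_c(\tau)u_c+E_c(\tau)w_c,\\
z_c&=C_c(\tau)x+D_c(\tau)u_c+F_c(\tau)w_c,\\
x(t_k^+)&=Jx(t_k)+B_du_d(k)+E_dw_d(k),\qquad k\ge1,\\
z_d(k)&=C_dx(t_k)+D_du_d(k)+F_dw_d(k),\qquad k\ge1.
\end{aligned}
\end{equation}
Here $x\in\mathbb{R}^n$, the matrices are continuous on $[0,T_{\max}]$, and $E_c,F_c,E_d,F_d\ge0$. For $\kappa>0$, the system $\Sigma_\kappa$ is obtained by multiplying the right-hand side of the third line by $\kappa$.

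\begin{define}\label{def:controller}
A \emph{controller} assigns to each finite word $\omega$ over $\Theta$ two continuous gains, $K_c^\omega$ on $[0,T_{\max}]$ and $K_d^\omega$ on $\Theta$, bounded uniformly in $\omega$. It is required that $A+B_cK_c^\omega$ be Metzler and that $J+B_dK_d^\omega$, $C_c+D_cK_c^\omega$ and $C_d+D_dK_d^\omega$ be nonnegative. The control law is
\[
u_c(t_k+\tau)=K_c^\omega(\tau)x(t_k+\tau),\qquad u_d(k+1)=K_d^\omega(T_k)x(t_{k+1}),\qquad \omega=T_0\cdots T_{k-1}.
\]
The controller has \emph{memory $h$} if the gains depend on $\omega$ only through $[\omega]_h$. Shorter words are padded on the left with $T_{\min}$.
\end{define}

A controller \emph{stabilizes} the system if there are $C>0$ and $\rho<1$ such that the closed-loop transition matrix from $t_l^+$ to $t_k^+$ has norm at most $C\rho^{k-l}$, for all $k\ge l$ and all dwell-time sequences. Passing from $\Sigma$ to $\Sigma_\kappa$ multiplies this matrix by $\kappa^{k-l}$. The factor $\kappa$ therefore compares contraction rates per jump. The \emph{hybrid gain} is the supremum of $\max\{\|z_c\|_{L_\infty},\|z_d\|_{\ell_\infty}\}$ over all dwell-time sequences and all disturbances with entries in $[-1,1]$, starting from $x(0)=0$.

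Consider triples $Y=(X,U_c,U_d)$, where $X$ is a continuously differentiable function on $[0,T_{\max}]$ with diagonal positive definite values, and $U_c,U_d$ are continuous. We call $Y$ \emph{$\gamma$-admissible} if, for all $\tau\in[0,T_{\max}]$,
\begin{equation}\label{eq:flow}
\begin{aligned}
&AX+B_cU_c\ \text{is Metzler}, &&(-\dot X+AX+B_cU_c)\one+E_c\one\le0,\\
&C_cX+D_cU_c\ge0, &&(C_cX+D_cU_c)\one+F_c\one\le\gamma\one,
\end{aligned}
\end{equation}
and, for all $\theta\in\Theta$,
\begin{equation}\label{eq:disc}
\begin{gathered}
JX(\theta)+B_dU_d(\theta)\ge0,\qquad C_dX(\theta)+D_dU_d(\theta)\ge0,\\
(C_dX(\theta)+D_dU_d(\theta))\one+F_d\one\le\gamma\one.
\end{gathered}
\end{equation}
These triples form a convex set, on which we define the affine maps
\[
\I(Y)=X(0)\one,\qquad \J_\theta(Y)=(JX(\theta)+B_dU_d(\theta))\one+E_d\one.
\]

\begin{define}
The program $\LP_h(\gamma)$ asks for $\eps>0$ and uniformly bounded $\gamma$-admissible triples $Y^\sigma$, $\sigma\in\Theta^h$, such that $X^\sigma\ge\eps I$ and
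\begin{equation}\label{eq:jump}
\J_\theta(Y^\sigma)+\eps\one\le\I\big(Y^{[\sigma\theta]_h}\big)\qquad\text{for all }\sigma\in\Theta^h,\ \theta\in\Theta.
\end{equation}
We write $\LP_h$ when there are no disturbances and no outputs.
\end{define}

The program $\LP_0(\gamma)$ is that of \cite[Theorem 4.3]{Briat20}, up to misprints. In particular, the sign of $\dot X$ is taken from the analysis result \cite[Theorem 3.4]{Briat20} on which that theorem is based.

\subsection{Stabilization with hybrid performance}

\begin{theorem}\label{th:upper}
Let $h\ge0$ be an integer and let $\gamma>0$.
\begin{enumerate}[(a)]
\item If $\LP_h(\gamma)$ is feasible for $\Sigma$, then a controller with memory $h$ stabilizes $\Sigma$ with hybrid gain at most $\gamma$.
\item If $\kappa>n^{1/(h+1)}$ and some controller stabilizes $\Sigma_\kappa$ with hybrid gain less than $\gamma$, then $\LP_h(\gamma)$ is feasible for $\Sigma$.
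\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (a).} This is the comparison argument of \cite{Briat20}. The gains $K_c^\sigma=U_c^\sigma(X^\sigma)^{-1}$ and $K_d^\sigma=U_d^\sigma(X^\sigma)^{-1}$ form a controller with memory $h$. Suppose that the disturbances vanish and that $|x(t_k^+)|\le s\,\I(Y^\sigma)$, where $\sigma$ is the current content of the memory. By \eqref{eq:flow}, $|x(t_k+\tau)|\le sX^\sigma(\tau)\one$. By \eqref{eq:jump},
\[
|x(t_{k+1}^+)|\le s\big(\I(Y^{\sigma'})-\eps\one\big)\le s\rho\,\I(Y^{\sigma'}),\qquad \sigma'=[\sigma T_k]_h,
\]
with a fixed $\rho<1$, because the triples are uniformly bounded. This proves stability. If $x(0)=0$ and the disturbances have entries in $[-1,1]$, the same comparison gives $|x(t_k+\tau)|\le X^\sigma(\tau)\one$ at all times. The outputs are then bounded by $\gamma$.\\

\noindent\textbf{Proof of (b).} Run the closed loop of $\Sigma_\kappa$ with $w_c\equiv\one$, $w_d\equiv\one$ and $x(0)=\eta\one$, and add $\eta\one$ to the state after every jump. Let $x^\omega(\tau)$ be the state at timer value $\tau$ after the history $\omega$. By stability, these states are uniformly bounded and the terms in $\eta$ change the outputs by $O(\eta)$, uniformly. Fix $\eta>0$ so small that all the outputs are at most $\gamma$. Since $x^\omega(0)\ge\eta\one$ and the closed-loop matrices are bounded and Metzler, the entries of $x^\omega(\tau)$ are also uniformly bounded away from zero.

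Put $X^\omega=\diag(x^\omega)$ and $R^\omega=(X^\omega,K_c^\omega X^\omega,K_d^\omega X^\omega)$. These triples are $\gamma$-admissible, and
\begin{equation}\label{eq:tree}
\I(R^{\omega\theta})=\kappa\,\J_\theta(R^\omega)+\eta\one.
\end{equation}
Let $\mu_j=\sup_\omega x_j^\omega(0)$. As $n\kappa^{-(h+1)}<1$, there are words $\omega_1,\ldots,\omega_n$ with $x_j^{\omega_j}(0)\ge n\kappa^{-(h+1)}\mu_j$. Define
\[
\bar R^\omega=\frac1n\sum_{j=1}^nR^{\omega_j\omega},\qquad \zeta^\omega=\I(\bar R^\omega).
\]
The triples $\bar R^\omega$ also satisfy \eqref{eq:tree}, and for every $\omega$ we have
\begin{equation}\label{eq:box}
\zeta^\omega\le\mu\le\kappa^{h+1}\zeta^\emptyset.
\end{equation}
With $Z=\sum_{i=0}^h\kappa^{-i}$, set $Y^\sigma=Z^{-1}\sum_{i=0}^h\kappa^{-i}\bar R^{[\sigma]_i}$. These convex combinations are $\gamma$-admissible and inherit the uniform bounds. Using \eqref{eq:tree}, and then \eqref{eq:box} for the term $i=h$, we obtain
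\[
\J_\theta(Y^\sigma)+\frac\eta\kappa\one
=\frac1Z\sum_{i=0}^h\kappa^{-i-1}\zeta^{[\sigma\theta]_{i+1}}
\le\frac1Z\Big(\sum_{i=1}^h\kappa^{-i}\zeta^{[\sigma\theta]_i}+\zeta^\emptyset\Big)
=\I\big(Y^{[\sigma\theta]_h}\big).\qedhere
\]
\end{proof}

The program of \cite[Theorem 4.4]{Briat20} produces a constant gain $K_d$. It replaces $X(\theta)$ and $U_d(\theta)$, in \eqref{eq:disc} and in $\J_\theta$, by a constant diagonal matrix $M$ and a constant matrix $U_d$, subject to $X(\theta)\le M$ on $\Theta$. Its guarantee for stabilization is the same.

\begin{proposition}\label{prop:const}
If $\kappa>n$ and some controller stabilizes $\Sigma_\kappa$ with hybrid gain less than $\gamma$, then this modified program is feasible for $\Sigma$ at the level $\kappa\gamma$.
\end{proposition}

\begin{proof}
Write the triples of the previous proof as $R^\omega=(X^\omega,U_c^\omega,U_d^\omega)$. Let $\mu'_j$ be the supremum of $x_j^\omega(\theta)$ over all $\omega$ and $\theta\in\Theta$. Choose $(\omega_j,\theta_j)$ with $x_j^{\omega_j}(\theta_j)\ge n\mu_j'/\kappa$, and set
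\[
(M,U_d)=\frac\kappa n\sum_{j=1}^n\big(X^{\omega_j}(\theta_j),U_d^{\omega_j}(\theta_j)\big),\qquad
(X,U_c)=\frac1n\sum_{j=1}^n\big(X^{\omega_j\theta_j},U_c^{\omega_j\theta_j}\big).
\]
Then $X(\theta)\le\diag(\mu')\le M$. Since $\kappa>1$ and $F_d\ge0$, conditions \eqref{eq:flow} and \eqref{eq:disc} hold at the level $\kappa\gamma$. Finally, \eqref{eq:tree} and $E_d\ge0$ give $(JM+B_dU_d)\one+E_d\one\le X(0)\one-\eta\one$.
\end{proof}

\subsection{Example}

For $h=0$, the threshold $n$ in Theorem~\ref{th:upper} is exact. Here and below we use the function
\[
\beta(\tau)=4\operatorname{dist}(\tau,\mathbb{Z}),\qquad\text{for which}\qquad \int_0^1\beta=1,\quad\int_0^1\beta^2=\frac43.
\]

\begin{example}\label{ex:exact}
Take no inputs, $\Theta=[1,n]$, $J=gI$, and $A(\tau)=L\beta(\tau)(e_j\one^\T-I)$ on $[j-1,j]$, with $g,L>0$. The flow conserves $\one^\T x$, so $\Sigma_\kappa$ is stable when $g\kappa<1$. At timer value $j$, the $j$th state holds at least a fraction $1-e^{-L}$ of the total. Hence $\LP_0$ requires a vector $\zeta>0$ with $g(1-e^{-L})\one^\T\zeta<\zeta_j$ for all $j$. Summing gives $gn(1-e^{-L})<1$. For any $\kappa<n$, choose $g\in(1/n,1/\kappa)$ and $L$ large. Then $\Sigma_\kappa$ is stable and $\LP_0$ is infeasible for $\Sigma$.
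\end{example}

This example only exposes one class of Lyapunov functions, since $\one^\T x$ proves stability. The lower bounds below apply to every design method.

\section{Lower bounds for controllers with bounded memory}\label{sec:memory}

We now build systems on which every gain allowed by Definition~\ref{def:controller} amounts to a solution of a routing problem. These systems have no disturbances and no outputs.

\subsection{Preliminaries}

A \emph{routing instance} consists of a set $V$ of $N$ \emph{sites}, a map $\pi:V\to V$, and finitely many \emph{rounds} $\mathcal{Q}_\ell$. Each round is a list of nonempty subsets of $V$, called \emph{jobs}. Repeated jobs count as distinct. A \emph{routing} $y$ assigns to each job $Q$ a probability vector $y_Q\in\mathbb{R}^V$ supported in $Q$. It is \emph{pure} if every $y_Q$ is a unit vector. Put
\[
W_\ell(y)=\sum_{Q\in\mathcal{Q}_\ell}y_Q\one_Q^\T,\qquad H_{\ell,v}(y)=e_{\pi(v)}e_v^\T W_\ell(y).
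\]
Thus a job reads the total mass on its sites and distributes that amount among them, without knowing which site it came from. Note that $W_\ell(y)_{vv}=\sum_{Q\in\mathcal{Q}_\ell}y_Q(v)$.

\begin{define}\label{def:prog}
A \emph{programmed system} has one control input, two distinguished states $p$ and $q$, a rate $L>0$, $J\ge0$, $B_d=0$, and $\Theta=[1,S]$ for an integer $S$. On each timer interval $[s-1,s]$ it executes one of the following instructions:
\[
\begin{array}{lll}
\add(i,j),\ i\ne j:\quad& A=\beta e_je_i^\T,& B_c=0,\\[2pt]
\clr(i):& A=-L\beta e_ie_i^\T,\quad& B_c=0,\\[2pt]
\spl:& A=0,& B_c=\beta(e_q-e_p).
\end{array}
\]
\end{define}

These systems are internally positive in open loop, and their matrices are continuous and piecewise affine. The first instruction adds state $i$ to state $j$. The second multiplies state $i$ by $e^{-L}$.

\subsection{Realization of routing instances}

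Fix a routing instance, an integer $h\ge0$, and numbers $g>0$ and $\delta\in(0,1)$. The associated programmed system has the state
\[
x=(m^0,\ldots,m^h,a,o,p,q),\qquad m^i,a,o\in\mathbb{R}^V,\qquad n=(h+3)N+2.
\]
The jump replaces $m^i$ by $m^{i+1}$ for $i<h$, replaces $m^h$ by $g\,o$, and sets the \emph{work states} $a,o,p,q$ to zero. The flow executes the following two stages for each round $\ell$ in turn.
\begin{enumerate}[1.]
\item For each job $Q=\{v_1,\ldots,v_d\}$ of the round:
\begin{itemize}
\item execute $\add(m^0_v,p)$ for each $v\in Q$;
\item for $i=1,\ldots,d-1$, execute $\spl$, $\add(q,a_{v_i})$, $\clr(q)$;
\item execute $\add(p,a_{v_d})$, $\clr(p)$.
\end{itemize}
\item For each $v\in V$, execute $\add(a_v,o_{\pi(v)})$, $\clr(o_{\pi(v)})$, $\clr(a_v)$.
\end{enumerate}
Let $S$ be the total number of instructions, and take $L=2S+\lceil\log_2(1/\delta)\rceil$. The \emph{exit time} $\theta_{\ell,v}$ is the timer value at which $\add(a_v,o_{\pi(v)})$ ends in round $\ell$. Distinct exit times are at least $3$ apart. For $\theta\in\Theta$, let $(\ell(\theta),v(\theta))$ index a nearest exit time.

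\begin{lemma}\label{lem:real}
Let $K_c$ be a continuous gain such that $A+B_cK_c$ is Metzler. If the work states vanish at timer value $0$, then $o(\theta)=H(\theta)m^0(0)$ for a matrix $H(\theta)\ge0$ determined by $K_c$. Moreover:
\begin{enumerate}[(a)]
\item For every such gain, there is a routing $y$ with $H(\theta_{\ell,v})\ge H_{\ell,v}(y)$ for all $\ell$ and $v$.
\item For every pure routing $y$, there is such a gain for which, at every $\theta\in\Theta$,
\[
\|H(\theta)-\lambda H_{\ell(\theta),v(\theta)}(y)\|_1\le\delta\quad\text{for some }\lambda\in[0,1].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The gain acts only during $\spl$ instructions. In their interior, $(e_q-e_p)K_c$ must be Metzler. A column $j\notin\{p,q\}$ has the two off-diagonal entries $\pm K_ce_j$, so $K_ce_j=0$. The closed-loop matrix therefore acts only on $(p,q)$, and its columns sum to zero. Hence the transition matrix of a $\spl$ is column-stochastic on $(p,q)$ and is the identity elsewhere. In particular, $m^1,\ldots,m^h$ do not affect $o$, which gives the first assertion.

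Given column-stochastic matrices for the splits, define the \emph{ideal run} by letting each $\clr$ set its state exactly to zero. In this run, $q=0$ before each split. The $i$th split of a job thus moves a fraction $\phi_i\in[0,1]$ of $p$ to $q$, and $\phi_i$ does not depend on $m^0$. With $\phi_d:=1$, the job adds $y_Q\one_Q^\T m^0$ to $a$, where
\[
y_Q(v_i)=\phi_i\prod_{j<i}(1-\phi_j).
\]
This defines a routing $y$, and $a=W_\ell(y)m^0$ after the first stage of round $\ell$. In the ideal run, $o$ therefore equals $H_{\ell,v}(y)m^0$ at $\theta_{\ell,v}$ and vanishes at every integer that is not an exit time.\\

\noindent\textbf{Proof of (a).} Use the split matrices produced by $K_c$ in the ideal run. Each true transition matrix over one instruction dominates the ideal one, which is nonnegative. The same then holds for their products.\\

\noindent\textbf{Proof of (b).} If $y$ sends $Q$ to $v_i$ with $i<d$, put $K_c=L\beta e_p^\T$ during the $i$th split of $Q$. Put $K_c=0$ everywhere else. This gain is continuous and makes $A+B_cK_c$ Metzler. An active split moves a fraction $1-e^{-4L/3}$ of $p$ to $q$. Compare it with the ideal run in which active splits move all of $p$. The routing of that run is $y$.

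The true and ideal matrices of one instruction have 1-norm at most $2$ and differ by at most $2e^{-L}$. By telescoping, the transition matrices from $0$ to any integer time differ by at most $S2^Se^{-L}\le\delta$. Within an instruction, the true transition matrix from $0$ is a convex combination of its values at the two endpoints. At most one endpoint is an exit time, and it is then the nearest one. This proves the estimate.
\end{proof}

Write $m_k=m^0(t_k^+)$, and let $H_k$ be the matrix function of Lemma~\ref{lem:real} for the gain used on $(t_k,t_{k+1}]$. In $\Sigma_\kappa$ we have
\begin{equation}\label{eq:rec}
m_{k+h+1}=\kappa^{h+1}g\,H_k(T_k)\,m_k
\end{equation}
whenever the work states vanish at $t_k^+$, as they do after any jump. Also $m^i(t_k^+)=\kappa^{-i}m_{k+i}$. To prove stability, it is thus enough to show that \eqref{eq:rec} is a uniform contraction for a family of uniformly equivalent norms.

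\subsection{The cost of forgetting a dwell-time}

\begin{theorem}\label{th:memory}
For all integers $h\ge0$ and $N\ge2$, there is a programmed system $\Sigma$ with $(h+3)N+2$ states such that:
\begin{enumerate}[(a)]
\item no controller with memory $h$ stabilizes $\Sigma$;
\item a controller with memory $h+1$ stabilizes $\Sigma_\kappa$ whenever $\kappa^{h+1}\le(N-1)/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\pi$ to be the identity and take one round, whose jobs are all the pairs of sites, as in \cite{Azar}. We omit the index $\ell$. Let $g=2/(N-1)$ and $\delta=1/(4N)$.\\

\noindent\textbf{Proof of (a).} Apply Lemma~\ref{lem:real}(a) to the gain used when the last $h$ dwell-times all equal $1$, and let $y$ be the resulting routing. Each job contributes $1$ to the trace of $W(y)$, so some site $v$ has $W(y)_{vv}\ge(N-1)/2=1/g$. Repeat periodically the dwell-time $\theta_v$ followed by $h$ dwell-times equal to $1$. Start with $m_0=e_v$ and all other states zero. The gain above is used whenever $k$ is a multiple of $h+1$, and \eqref{eq:rec} gives $m_k\ge e_v$ for all these $k$.\\

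\noindent\textbf{Proof of (b).} For each site $u$, choose a pure routing $y^u$ that sends no job to $u$. Column $u$ of $W(y^u)$ has entries at most $1$, and all entries of $W(y^u)$ are at most $N$. Define the norms
\[
\|m\|_{(u)}=|m_u|+N\sum_{v\ne u}|m_v|.
\]
For every $v$, we have $\|H_v(y^u)m\|_{(v)}=|e_v^\T W(y^u)m|\le\|m\|_{(u)}$. On the $k$th interval, use the gain of Lemma~\ref{lem:real}(b) for $y^{u_k}$, where $u_k=v(T_{k-h-1})$ and $T_j:=1$ for $j<0$. This controller has memory $h+1$. Since $u_{k+h+1}=v(T_k)$, equation \eqref{eq:rec} yields
\[
\|m_{k+h+1}\|_{(u_{k+h+1})}\le\kappa^{h+1}g(1+N\delta)\|m_k\|_{(u_k)}\le\tfrac56\|m_k\|_{(u_k)}.\qedhere
\]
\end{proof}

Let $\kappa_h(n)$ be the infimum of the numbers $\kappa$ with the following property: for every system \eqref{eq:sys} with at most $n$ states, if some controller stabilizes $\Sigma_\kappa$, then a controller with memory $h$ stabilizes $\Sigma$.

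\begin{corollary}\label{cor:tight}
For all $n\ge1$ and $h\ge0$,
\[
\tfrac1{16}\,n^{1/(h+1)}\le\kappa_h(n)\le n^{1/(h+1)}.
\]
\end{corollary}

\begin{proof}
A stable closed loop has finite hybrid gain, so the upper bound follows from Theorem~\ref{th:upper}. Put $K=\kappa_h(n)^{h+1}$ and $N=\lfloor(n-2)/(h+3)\rfloor$. The uncontrolled scalar system with $A=0$ and $J=1$ shows that $K\ge1$. We also have $N\le3K+1$, by Theorem~\ref{th:memory} if $N\ge2$ and trivially otherwise. Hence
\[
n\le(h+3)N+h+4\le(5h+16)K\le16^{h+1}K.\qedhere
\]
\end{proof}

\section{Lower bounds for polynomial-time design}\label{sec:hard}

Corollary~\ref{cor:tight} leaves open the possibility that a better algorithm comes close to the best \emph{memoryless} controller. This section excludes it under standard complexity assumptions.

\subsection{Preliminaries}

Fix $h$ and a function $\kappa(n)$. An input of the promise problem $\GAP_h(\kappa)$ is a programmed system with $n$ states, where $\kappa(n)\ge1$. It is given by its list of instructions, a rational matrix $J$, and an integer $L$ written in unary. The task is to distinguish the following cases.
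\begin{description}
\item[Yes:] a controller with memory $0$ stabilizes $\Sigma_{\kappa(n)}$.
\item[No:] no controller with memory $h$ stabilizes $\Sigma$.
\end{description}
Any sufficient condition for stabilizability with memory $h$ solves this problem, provided that it loses at most a factor $\kappa(n)$ against memoryless controllers.

We reduce from 3-SAT, with three distinct variables in each clause. The exponential time hypothesis \cite{IP} implies that instances with $\nu$ variables cannot be decided in time $2^{o(\nu)}$. Assignments will be encoded as follows.

\begin{define}
An \emph{$(r,D)$-code} for $\nu$ bits consists of a finite set $P$ of positions and a table $f_\chi:P\to\{0,1\}$ for each $\chi\in\{0,1\}^\nu$. For each $i\le\nu$, it also specifies a set $P_i\subseteq P$ of size $D$ and a list of $D^3$ \emph{decoding tuples} $(\xi_1,\ldots,\xi_r)\in P_i^r$, such that:
\begin{enumerate}[(a)]
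\item $f_\chi(\xi_1)+\cdots+f_\chi(\xi_r)=\chi_i$ modulo $2$, for every $\chi$ and every tuple in the list;
\item the entries of a uniformly chosen tuple are uniform on $P_i$ and pairwise independent.
\end{enumerate}
\end{define}

We need two standard codes.

\begin{example}[Repetition]\label{ex:rep}
Let $P_i=\{i\}\times\{1,\ldots,D\}$, let $P$ be the union of these sets, and let $f_\chi=\chi_i$ on $P_i$. Listing each element of $P_i$ exactly $D^2$ times gives a $(1,D)$-code with $|P|=\nu D$.
\end{example}

\begin{example}[Quadratic Reed--Muller code; see \cite{AKKLR}]\label{ex:rm}
Let $d$ be minimal with $\binom d2\ge\nu$, and assign distinct pairs $\{j_i,j_i'\}\subseteq\{1,\ldots,d\}$ to the bits. Put $P=P_i=\mathbb{F}_2^d$ and $f_\chi(z)=\sum_i\chi_iz_{j_i}z_{j_i'}$. Then $f_\chi(z^i)=\chi_i$ for $z^i=e_{j_i}+e_{j_i'}$. For each $(w_1,w_2,w_3)\in P^3$, take the seven positions
\[
z^i+\sum_{j\in F}w_j,\qquad \emptyset\ne F\subseteq\{1,2,3\}.
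\]
Third differences of a quadratic polynomial vanish, which gives property (a). Two distinct nonzero vectors of $\mathbb{F}_2^3$ are linearly independent, which gives property (b). This is a $(7,D)$-code with $|P|=D=2^d=2^{O(\sqrt\nu)}$.
\end{example}

\subsection{From formulas to impulsive systems}

\begin{lemma}\label{lem:red}
Fix $h$ and $r$, and let $C_r=432\,r^28^r$. Given a 3-SAT formula with $\nu$ variables and the decoding lists of an $(r,D)$-code, one can construct, in time polynomial in $\nu$ and $|P|$, a programmed system $\Sigma$ with $2(h+3)|P|+2$ states such that:
\begin{enumerate}[(a)]
\item if the formula is satisfiable, a controller with memory $0$ stabilizes $\Sigma_\kappa$ whenever $\kappa^{h+1}<D/C_r$;
\item otherwise, no controller with memory $h$ stabilizes $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=P\times\{0,1\}$ and $\pi(\xi,b)=(\xi,1-b)$. There is one round for each clause, defined as follows. Choose a decoding tuple for each of the three variables of the clause. There are $D^9$ choices, each giving positions $\xi_1,\ldots,\xi_{3r}$. Call $b\in\{0,1\}^{3r}$ \emph{falsifying} if the parities of its three blocks are values of these variables that falsify the clause. For each choice of tuples and each falsifying $b$, include the job
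\[
Q=\{(\xi_s,b_s):1\le s\le3r\}.
\]
A round has at most $\Lambda:=8^rD^9$ jobs. Let $\Sigma$ be the programmed system of this routing instance with $g=24/D^8$ and $\delta=1/\Lambda$. Its description, including $L$ in unary, has polynomial size.\\

\noindent\textbf{Proof of (a).} Let $\chi$ satisfy the formula. Call a site $(\xi,b)$ \emph{correct} if $b=f_\chi(\xi)$, and \emph{wrong} otherwise. Every job contains a wrong site, since correct answers decode to values of $\chi$ and these do not falsify the clause. Let $y$ be a pure routing that sends every job to a wrong site.

If $v$ is correct, row $v$ of $W_\ell(y)$ is zero, so $H_{\ell,v}(y)=0$. Now let $v$ be wrong and let $u$ be correct. The entry $W_\ell(y)_{vu}$ is at most the number of jobs of the round that contain both sites. As $u\ne v$, they occur at two different indices among $1,\ldots,3r$. For a given ordered pair of indices, pairwise independence leaves at most $D^9/D^2$ choices of tuples, and each has at most $8^r$ falsifying vectors. Therefore
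\[
W_\ell(y)_{vu}\le\alpha:=9r^28^rD^7.
\]
All entries of $W_\ell(y)$ are at most $\Lambda$. Consider the norm
\[
\|m\|=\sum_{u\text{ correct}}|m_u|+\Lambda\sum_{u\text{ wrong}}|m_u|.
\]
Since $\pi(v)$ is correct and $\alpha\ge1$, we have $\|H_{\ell,v}(y)m\|=|e_v^\T W_\ell(y)m|\le\alpha\|m\|$. The gain of Lemma~\ref{lem:real}(b) thus satisfies
\[
\|H(\theta)m\|\le(\alpha+\Lambda\delta)\|m\|\le2\alpha\|m\|\qquad\text{for all }\theta\in\Theta.
\]
As $2\alpha g=C_r/D$, the recursion \eqref{eq:rec} is a contraction when $\kappa^{h+1}<D/C_r$.\\

\noindent\textbf{Proof of (b).} Take any controller with memory $h$. Let $y$ be the routing given by Lemma~\ref{lem:real}(a) for the gain used when the last $h$ dwell-times equal $1$. Define the \emph{load} of a site $v$ as $\max_\ell W_\ell(y)_{vv}$. For each position $\xi$, choose $f(\xi)\in\{0,1\}$ so that $(\xi,f(\xi))$ has the smaller load of the two sites at $\xi$. The table $f$ need not be a codeword. Let $\chi_i$ be a most frequent value of $f(\xi_1)+\cdots+f(\xi_r)$ modulo $2$ over the decoding tuples of bit $i$.

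The assignment $\chi$ falsifies some clause. Let $i_1,i_2,i_3$ be its variables and let $\ell$ be its round. For at least $D^9/8$ choices of tuples, the vector $b_s=f(\xi_s)$ is falsifying. Hence at least $D^9/8$ jobs of round $\ell$ lie inside
\[
G=\{(\xi,f(\xi)):\xi\in P_{i_1}\cup P_{i_2}\cup P_{i_3}\},\qquad |G|\le3D.
\]
Each of these jobs contributes $1$ to $\sum_{v\in G}W_\ell(y)_{vv}$. Some $v\in G$ therefore has $W_\ell(y)_{vv}\ge D^8/24=1/g$. By the choice of $f$, the site $v'=\pi(v)$ also has load at least $1/g$, attained in some round $\ell'$. It follows that
\[
gH(\theta_{\ell,v})e_v\ge e_{v'},\qquad gH(\theta_{\ell',v'})e_{v'}\ge e_v.
\]
Alternate the dwell-times $\theta_{\ell,v}$ and $\theta_{\ell',v'}$, following each by $h$ dwell-times equal to $1$. Start with $m_0=e_v$ and all other states zero. By \eqref{eq:rec}, $m_k\ge e_v$ whenever $k$ is a multiple of $2(h+1)$, so the controller does not stabilize $\Sigma$.
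\end{proof}

\subsection{Hardness of approximation}

\begin{theorem}\label{th:hard}
There is an absolute constant $c>0$ such that the following statements hold for every fixed integer $h\ge0$.
\begin{enumerate}[(a)]
\item For every $\eps\in(0,1)$, the problem $\GAP_h\big(n^{(1-\eps)/(h+1)}\big)$ is NP-hard.
\item If $\GAP_h\big(c\,n^{1/(h+1)}\big)$ can be solved in polynomial time, then 3-SAT with $\nu$ variables can be solved in time $2^{O(\sqrt\nu)}$, and the exponential time hypothesis is false.
\end{enumerate}
\end{theorem}

\begin{proof}
By adding unused variables, we may assume that $\nu$ exceeds any given constant.\\

\noindent\textbf{Proof of (a).} Apply Lemma~\ref{lem:red} to the code of Example~\ref{ex:rep} with $D=\nu^{\lceil2/\eps\rceil}$. The reduction takes polynomial time, and $n\le3(h+3)\nu D$. For large $\nu$,
\[
n^{1-\eps}\le3(h+3)\nu D^{1-\eps}\le3(h+3)D/\nu<D/C_1.
\]
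Satisfiable formulas thus give Yes inputs, and unsatisfiable formulas give No inputs.\\

\noindent\textbf{Proof of (b).} Use the code of Example~\ref{ex:rm} and put $c=1/(10C_7)$. Now $n\le3(h+3)D\le9^{h+1}D$, so
\[
\big(c\,n^{1/(h+1)}\big)^{h+1}\le(9c)^{h+1}D<D/C_7.
\]
Also $c\,n^{1/(h+1)}\ge1$ for large $\nu$. Lemma~\ref{lem:red} again gives a valid reduction, and it runs in time $2^{O(\sqrt\nu)}$.
\end{proof}

\begin{remark}
Since $B_d=0$ in all these systems, the lower bounds apply equally to designs with a constant gain $K_d$ and to those with a dwell-time-dependent one. They can also be read in terms of hybrid performance. Add the channels $E_d=\one$ and $C_d=\one^\T$, with $D_d=F_d=0$. The stabilizing controllers above then have finite hybrid gain. Along the destabilizing sequences, the input $w_d\equiv1$ increases the tracked coordinate by at least $1$ in each period. In Theorem~\ref{th:memory}(a) and Lemma~\ref{lem:red}(b), every controller with memory $h$ therefore has infinite hybrid gain.
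\end{remark}

\subsection{Computational considerations}

The program $\LP_h$ is infinite-dimensional, and we claim no bound on the cost of solving it for general data. For programmed systems it reduces to a finite linear program. This shows that Theorem~\ref{th:hard}(b) is sharp up to the constant.

\begin{proposition}\label{prop:poly}
For fixed $h$, the problem $\GAP_h\big(2n^{1/(h+1)}\big)$ can be solved in polynomial time.
\end{proposition}

\begin{proof}
We first show that $\LP_h$ is feasible if and only if there are vectors $\zeta_s^\sigma\ge\one$, indexed by $\sigma\in\{1,\ldots,S\}^h$ and $0\le s\le S$, that satisfy the following conditions for $s\ge1$:
\begin{itemize}
\item if instruction $s$ is $\add$ or $\clr$, its transition matrix maps $\zeta_{s-1}^\sigma$ to $\zeta_s^\sigma$;
\item if it is $\spl$, then $\zeta_s^\sigma-\zeta_{s-1}^\sigma=\Delta_s^\sigma(e_q-e_p)$ for some real $\Delta_s^\sigma$;
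\item $J\zeta_s^\sigma+\one\le\zeta_0^{[\sigma s]_h}$.
\end{itemize}
Given a solution of $\LP_h$, follow the closed-loop flow from $X^\sigma(0)\one$. It stays positive and below $X^\sigma(\tau)\one$. Its values at the integers, multiplied by a large common constant, satisfy these conditions.

Conversely, suppose that the vectors $\zeta_s^\sigma$ are given. During a split, put $U_c^\sigma=\frac34\beta\Delta_s^\sigma e_p^\T$ if $\Delta_s^\sigma\ge0$, and $U_c^\sigma=\frac34\beta\Delta_s^\sigma e_q^\T$ otherwise. Put $U_c^\sigma=0$ elsewhere. Then $B_cU_c^\sigma$ is Metzler. The solution of $\dot\zeta=A\zeta+B_cU_c^\sigma\one$ from $\zeta_0^\sigma$ is
\[
\zeta^\sigma(\tau)=(1-\psi_s(\tau))\zeta_{s-1}^\sigma+\psi_s(\tau)\zeta_s^\sigma,\qquad \tau\in[s-1,s],
\]
where $\psi_s$ increases from $0$ to $1$ and does not depend on $\sigma$. Thus $Y^\sigma=(\diag(\zeta^\sigma),U_c^\sigma,0)$ is admissible. Round a real $\theta\in[s-1,s]$ to $\hat\theta=s$ with probability $\psi_s(\theta)$, and to $\hat\theta=s-1$ otherwise. For a real word $\sigma$, round the letters independently and set $Y^\sigma=\mathbb{E}\,Y^{\hat\sigma}$. Then
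\[
\J_\theta(Y^\sigma)+\one=\mathbb{E}\big(J\zeta^{\hat\sigma}_{\hat\theta}+\one\big)\le\mathbb{E}\,\zeta_0^{[\hat\sigma\hat\theta]_h}=\I\big(Y^{[\sigma\theta]_h}\big),
\]
which proves the equivalence.

The finite program has $O(nS^{h+1})$ unknowns, and its only irrational coefficient is $e^{-L}$. Replace this coefficient by a rational number $e^{-L'}$ of polynomial bit length, with $L-1/(2S)\le L'\le L$. Let $\Sigma'$ be the corresponding system. The systems $\Sigma$ and $\Sigma'$ admit the same controllers, and $A\le A'\le A+(L-L')\beta I$. Their closed-loop flow transition matrices hence satisfy $\Phi\le\Phi'\le\sqrt e\,\Phi$.

Solve the finite program for $\Sigma'$. On a Yes input, $\Sigma'_\kappa$ is stabilizable for $\kappa=(2/\sqrt e)\,n^{1/(h+1)}$, so the program is feasible by Theorem~\ref{th:upper}(b). If the program is feasible, Theorem~\ref{th:upper}(a) gives a controller with memory $h$ that stabilizes $\Sigma'$, and therefore $\Sigma$. The program is thus infeasible on No inputs.
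\end{proof}

\section{Conclusion}

For timer-dependent systems under range dwell-time, the design program of \cite{Briat20} loses a worst-case factor of exactly $n$ in the contraction rate per jump. Among linear gains that make the closed loop positive, a memory of $h$ dwell-times lowers the loss to order $n^{1/(h+1)}$ and no further. Under the exponential time hypothesis, the same order is optimal for polynomial-time design with fixed $h$, even against memoryless competitors.

Three questions remain. The constant $c$ in Theorem~\ref{th:hard} is very small, and we do not know the best constants in either lower bound. We also do not know whether the factor $c\,n^{1/(h+1)}$ is NP-hard to attain. By Lemma~\ref{lem:red}, this would follow from efficiently constructible codes with bounded $r$, with $|P|=O(D)$, and with $D$ polynomial in $\nu$. Finally, our constructions rely on the timer dependence of $A$ and $B_c$. Theorem~\ref{th:upper} also covers constant matrices, but the optimal exponent for that subclass may be smaller.

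\end{document}
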